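# A Sharp Dynamic-Range Threshold for Acceleration with Secant-Gated Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

An, Si, Ma and Yan correct the gradient by a multiple of the latest gradient difference. The multiple is a decreasing function, or *gate*, of the secant curvature. We determine how much a gate may vary before Nesterov acceleration is lost. We study momentum with exact gradients on $L$-smooth, $\mu$-strongly convex functions. The gate is a fixed positive continuous function, the initial momentum is arbitrary, and the step size, momentum parameter and base correction level are constants tuned to $(\mu,L)$.

Let $\Gamma$ be the ratio of the supremum of the gate to its infimum. If $\Gamma<3$, the complexity is $\sqrt{L/\mu}$ up to a logarithm. If $\Gamma>3$, it is polynomially larger for suitable $(\mu,L)$, under every tuning. If moreover the gate approaches a positive limit quickly, the complexity is $\sqrt L/\mu$ up to logarithms, for small $\mu$ and $L\gtrsim\log^2(L/\mu)$. The tanh gate of An et al. gains at most a constant factor over gradient descent when $L\gtrsim\log(L/\mu)$, even from zero momentum. The lower bounds extend to the Adam recursion that they analyze.

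## 1 Introduction

Physics-informed neural networks have badly conditioned losses, in which stiff and flat directions coexist. To cope with this, An et al. [1] feed their optimizer the corrected gradient $g_k+\alpha_k(g_k-g_{k-1})$. The coefficient is $\alpha_k=\alpha(1-\tanh\kappa_k)$, where $\kappa_k$ is the secant curvature along the last step. They report gains over Adan [2], which uses fixed coefficients. Their convergence theorem uses only a uniform bound on $\alpha_k$, so it cannot tell one bounded gate from another. Momentum with a constant coefficient includes Nesterov's method. It is therefore natural to ask whether the gated method also has an accelerated guarantee.

Constant coefficients are well understood. Shi et al. [3] and Fu and Tan [4] prove accelerated rates when the coefficient exceeds $1/2$. In the convex case, [4] also allows certain convergent coefficient sequences. A zero coefficient gives the heavy-ball method, which can cycle [5] and accelerates under no constant tuning [6]. Pasechnyuk-Vilensky and Takáč [7] show that $1/2$ is the exact barrier for the related family with an extrapolated gradient query. Ma and Zhang [8] prove a lower bound for predetermined heavy-ball schedules on convex functions.

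These results leave open what happens when the coefficient keeps responding to the trajectory. We find a second barrier, which has no counterpart for constant coefficients. A gate that swings by more than $1$ can cancel the gradient on average, even if the coefficient always exceeds $1/2$. The two barriers point to the interval $(1/2,3/2)$, whose endpoints have ratio three.

All results concern exact gradients, constant tuned hyperparameters, and a fixed gate $\psi$ that is positive, continuous and nonincreasing. Complexity is the worst-case time to halve the gradient norm from an arbitrary initial pair of points. With $Q=L/\mu$ and $\Gamma=\sup\psi/\inf\psi$, we prove the following.

- If $\Gamma<3$, the complexity is $O(\sqrt Q\log Q)$. The proof allows coefficients that vary arbitrarily within the range of the gate.
- If $\Gamma>3$, no bound of the form $\sqrt Q\,\mathrm{polylog}\,Q$ holds for all $(\mu,L)$.
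- If $3<\Gamma<\infty$, $\mu$ is small and $L\gtrsim\log^2Q$, the complexity is at least of order $\sqrt L/(\mu\log Q)$. This is tight up to logarithms when $\psi(\kappa)-\inf\psi=O(\kappa^{-1/2})$.
- For $\psi=1-\tanh$ and $L\gtrsim\log Q$, the complexity is $\Theta(Q)$. Here the slow rate also occurs from zero momentum.

Section 2 defines the method. Section 3 explains the mechanism and collects the tools. Section 4 proves the upper bounds. Section 5 constructs the worst-case examples and transfers them to curvature-aware Adam.

## 2 Secant-Gated Momentum

**Assumption 2.1 (Objective).** $F$ belongs to $\mathcal F_{\mu,L}$, the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any finite dimension. We take $Q=L/\mu\ge2$.

**Assumption 2.2 (Gate).** $\psi:[0,\infty)\to(0,\infty)$ is continuous and nonincreasing. We write $\psi_\infty=\inf\psi$ and call $\Gamma=\psi(0)/\psi_\infty\in[1,\infty]$ its *dynamic range*.

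Set
$$g_k=\nabla F(\theta_k),\quad s_k=\theta_k-\theta_{k-1},\quad y_k=g_k-g_{k-1},\quad \kappa_k=\frac{\langle s_k,y_k\rangle}{\|s_k\|^2},\quad \alpha_k=\alpha\psi(\kappa_k).$$
If $s_k=0$, then $y_k=0$, and we put $\kappa_k=\mu$. Without its diagonal preconditioner, the recursion of [1, Section 4] is
$$m_k=\beta_1m_{k-1}+(1-\beta_1)(g_k+\alpha_ky_k),\qquad \theta_{k+1}=\theta_k-\eta m_k .$$
With $h=\eta(1-\beta_1)$, $\nu=1/\eta$ and $m_{-1}=-s_0/\eta$, this reads
$$s_{k+1}=s_k-h(g_k+\alpha_ky_k+\nu s_k),\qquad k\ge0.\tag{1}$$
A *tuning* is a choice of $h,\nu>0$ and $\alpha\ge0$ with $\gamma:=h\nu\le1$. As in [6], the initial pair $(\theta_{-1},\theta_0)$ is arbitrary. The method starts *from rest* if $\theta_{-1}=\theta_0$.

The *halving time* $N\ge1$ of a tuning is the least $n$ such that
$$\|g_k\|\le\tfrac12\max\{\|g_{-1}\|,\|g_0\|\}\qquad\text{for all }k\ge n,$$
for every $F\in\mathcal F_{\mu,L}$ and every initial pair. It is infinite if there is no such $n$. Let $N_\psi(\mu,L)$ be its infimum over all tunings.

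A fixed gate fixes a unit of curvature, so $N_\psi$ can depend on $\mu$ and $L$ separately. In the theorems, the positive constants $c,C$ depend only on $\psi$. They may change from line to line.

## 3 Why a bounded gate is not enough

With a constant coefficient, the corrections $\alpha_ky_k$ telescope. With an alternating one they do not. Put
$$\sigma_k=(-1)^k,\qquad \alpha_k=\bar\alpha-\tfrac12\Delta\sigma_k,\qquad A=1+2\bar\alpha.\tag{2}$$
If a component of the gradient equals $\Delta+\sigma_k$, its corrected value is $A\sigma_k$, which averages to zero. Convexity keeps the component along $\theta_k-\theta_*$ nonnegative, where $\theta_*$ is the minimizer. This suggests that the pull toward the minimizer can be cancelled once $\Delta>1$, and not when $\Delta<1$. Sections 4 and 5 make both halves precise.

### 3.1 Constraints from quadratics

On $F=\frac\lambda2\|\theta\|^2$, recursion (1) is linear, with characteristic polynomial
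$$(z-1)^2+h\big(\nu+\lambda+\lambda\alpha\psi(\lambda)\big)(z-1)+h\lambda .$$
Let $\varrho(\lambda)$ be the largest modulus of its roots.

**Lemma 3.1 (Quadratic constraints).** If $\varrho(\lambda)<1$, then $h\lambda(1+2\alpha\psi(\lambda))<4$. Also,
$$1-\varrho(\mu)\le\min\{2\mu/\nu,\sqrt{h\mu}\}.$$
If $N<\infty$, then $\varrho<1$ on $[\mu,L]$, and
$$N\ge\max\Big\{\frac{\nu}{8\mu},\frac1{4\sqrt{h\mu}}\Big\}\ge\frac{\sqrt Q}8.\tag{3}$$

*Proof.* If $\varrho(\lambda)<1$, the polynomial is positive at $z=-1$. This gives the first claim.

For $\lambda=\mu$, the number $u=1-z$ solves $u^2-du+h\mu=0$ with $d\ge h\nu$. If the roots are real, the smaller is at most $\min\{2h\mu/d,\sqrt{h\mu}\}$. Otherwise $d^2<4h\mu$, and their real part $d/2$ obeys the same bound. Now use $|z|\ge1-\operatorname{Re}u$.

Finally, each root gives a trajectory $\theta_k=z^{k+1}$ in $\mathbb C=\mathbb R^2$. So $N<\infty$ forces $\varrho^{N+1}\le1/2$. Bernoulli's inequality and $N+1\le2N$ give the first bound in (3), and $hL<4$ gives the second. ∎

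### 3.2 Building trajectories from rotations

**Lemma 3.2 (Interpolation).** Suppose that finitely or countably many triples $(\theta_k,g_k,f_k)$ in a finite-dimensional space satisfy
$$D_{kj}:=f_k-f_j-\langle g_j,\theta_k-\theta_j\rangle\ \ge\ \frac1L\|g_k-g_j\|^2+\mu\|\theta_k-\theta_j\|^2\tag{4}$$
for all $j,k$. Then some $F\in\mathcal F_{\mu,L}$ has $\nabla F(\theta_k)=g_k$ for all $k$.

*Proof.* By [9, Theorem 4], finitely many triples are the points, gradients and values of a function in $\mathcal F_{\mu,L}$ if and only if, for all $j,k$,
$$D_{kj}\ge\frac{\frac1L\|g_k-g_j\|^2+\mu\|\theta_k-\theta_j\|^2-\frac{2\mu}L\langle g_k-g_j,\theta_k-\theta_j\rangle}{2(1-\mu/L)}.$$
This follows from (4), since the inner product equals $D_{kj}+D_{jk}\ge0$ and $Q\ge2$. The countable case follows by applying the Arzelà–Ascoli theorem to the gradients of the finite interpolants. ∎

Both sides of (4) add over orthogonal components. Once the $\alpha_k$ are prescribed, (1) also acts on each component separately. We can therefore assemble a trajectory from components, and then check (4) and $\alpha_k=\alpha\psi(\kappa_k)$ for the sum. Most components lie in $\mathbb C$, with $\langle x,x'\rangle=\operatorname{Re}(\bar xx')$.

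**Lemma 3.3 (Rotating block).** Let $w\in(0,1]$, $v>0$ and $R\in\mathbb C$. Put $\tau=w/2$, $r=v/w$ and $z=\frac{1+i\tau}{1-i\tau}=e^{i\omega}$, so that $w/2\le\omega\le w$. Define $P$ and $Y$ by
$$(1+iA\tau)P=\Delta R+\frac{vw}{h(1-i\tau)}-i\nu v,\qquad Y=\frac{h\,[(A+i\tau)R-i\tau\Delta P]}{2(1+z-\gamma)}.\tag{5}$$
Then $\theta_k=(r+\sigma_kY)z^k$ and $g_k=(P+\sigma_kR)z^k$ solve (1) with the coefficients (2). Moreover, with $\zeta_k=z^k/(1+i\tau)$,
$$s_k=\zeta_k(iv+2\sigma_kY),\qquad y_k=\zeta_k(iwP+2\sigma_kR).\tag{6}$$

*Proof.* The identities $1-\bar z=iw/(1+i\tau)$ and $1+\bar z=2/(1+i\tau)$ give (6). Hence
$$s_{k+1}-(1-\gamma)s_k=\zeta_k\big[iv(z-1+\gamma)-2\sigma_k(1+z-\gamma)Y\big],$$
$$g_k+\alpha_ky_k=\zeta_k\big[(1+iA\tau)P-\Delta R+\sigma_k\big((A+i\tau)R-i\tau\Delta P\big)\big].$$
Since $z-1=iw/(1-i\tau)$, (5) says that the first line is $-h$ times the second. ∎

For a constant coefficient $a$, take $\Delta=R=0$ and $v=w$. We obtain the *plain rotation* $\theta_k=z^k$, $g_k=Pz^k$, whose secant curvature is $\operatorname{Re}P$. With $K=w^2/h$,
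$$P=\frac{K(1+A\tau^2-2ia\tau)}{(1+A^2\tau^2)(1+\tau^2)}-\frac{2\nu\tau(A\tau+i)}{1+A^2\tau^2}.$$
Thus
$$\operatorname{Re}P=K\big(1+O(A^2w^2+A\gamma)\big),\qquad |\operatorname{Im}P|\le w(aK+\nu).\tag{7}$$
With $f_k=0$ and $t=k-j$, the left and right sides of (4) for a plain rotation are
$$(1-\cos\omega t)\operatorname{Re}P-(\sin\omega t)\operatorname{Im}P\qquad\text{and}\qquad 2(1-\cos\omega t)(|P|^2/L+\mu).\tag{8}$$

## 4 Convergence Analysis of Secant-Gated Momentum

We use an energy plus a cross term, as is standard for momentum methods [3, 4]. The new step is the treatment of the varying coefficient in (10).

**Lemma 4.1 (Arbitrarily varying coefficients).** Let $a>1/2$ and $\sqrt{\mu L}\le\nu\le L$. Let (1) hold with any coefficients $\alpha_k\in[a,a+\Delta]$. Assume that either

1. $\Delta<1$, or
2. $(\alpha_k-a)\|y_k\|\le B\nu\|s_k\|$ for all $k$.

There are $\varepsilon,c,C>0$, depending only on $a,\Delta,B$, such that $h=\varepsilon/L$ gives
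$$\|g_k\|\le CQ\,(1-c\mu/\nu)^k\max\{\|g_{-1}\|,\|g_0\|\}.$$

*Proof.* Normalize $\theta_*=0$ and $F(0)=0$. Write $F_k=F(\theta_k)$ and
$$q_k=\langle g_k,\theta_k\rangle\ge\max\{F_k,\ \mu\|\theta_k\|^2,\ \|g_k\|^2/L\}.$$

*Energy.* Let
$$E_k=F_{k-1}+\frac{\|s_k\|^2}{2h}+a\langle g_{k-1},s_k\rangle,\qquad e_k=\alpha_ky_k+\nu s_k.$$
From (1) and $F_k-F_{k-1}\le\langle g_k,s_k\rangle-\|y_k\|^2/(2L)$, we get
$$\begin{aligned}E_{k+1}-E_k\le{}&-\frac{\|y_k\|^2}{2L}-(\alpha_k-a)\langle y_k,s_k\rangle-\nu\|s_k\|^2\\&+h\Big[-(a-\tfrac12)\|g_k\|^2+(1-a)\langle g_k,e_k\rangle+\tfrac12\|e_k\|^2\Big].\end{aligned}$$
Since $a>1/2$, the bracket is at most $C(\|y_k\|^2+\nu^2\|s_k\|^2)$. Also $h\nu\le hL=\varepsilon$. For small $\varepsilon$, therefore,
$$E_{k+1}-E_k\le-\tfrac\nu2\|s_k\|^2.\tag{9}$$
Because $\|g_{k-1}\|^2\le2LF_{k-1}$, we can fix $\varepsilon$ so small that $E_k$ is also within constant factors of $F_{k-1}+L\|s_k\|^2$.

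*Cross term.* Put $\Delta'=\Delta$ in case 1 and $\Delta'=0$ in case 2. Let
$$W_k=\langle s_k/h+ag_{k-1},\theta_{k-1}\rangle+\Delta'q_{k-1}.$$
Then $|W_k|\le C\sqrt Q\,E_k$, and (1) gives
$$\begin{aligned}W_{k+1}-W_k={}&-(1-\Delta')q_k+\big[-\Delta'q_{k-1}-(\alpha_k-a)\langle y_k,\theta_k\rangle\big]\\&-\nu\langle s_k,\theta_k\rangle+\|s_k\|^2/h+a\langle g_{k-1},s_k\rangle .\end{aligned}\tag{10}$$
In case 1, use $-\langle y_k,\theta_k\rangle=q_{k-1}-q_k+\langle g_{k-1},s_k\rangle$. Since $q_k,q_{k-1}\ge0$, the bracket is at most $(\alpha_k-a)\langle g_{k-1},s_k\rangle$. In case 2, it is at most $B\nu\|s_k\|\|\theta_k\|$.

We have $\langle g_{k-1},s_k\rangle\le\langle g_k,s_k\rangle\le\sqrt{Lq_k}\,\|s_k\|$, as well as $\|\theta_k\|\le\sqrt{q_k/\mu}$ and $L\le\nu^2/\mu$. In both cases Young's inequality yields
$$W_{k+1}-W_k\le-cq_k+C\frac{\nu^2}\mu\|s_k\|^2.$$

*Contraction.* Let $V_k=E_k+\varepsilon'(\mu/\nu)W_k$ for a small constant $\varepsilon'$. Since $\mu/\nu\le Q^{-1/2}$, $V_k$ is within constant factors of $E_k$. With (9),
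$$V_{k+1}-V_k\le-\frac\nu4\|s_k\|^2-c\frac\mu\nu q_k\le-c\frac\mu\nu\big(q_k+L\|s_k\|^2\big)\le-c\frac\mu\nu V_k .$$
The last step uses $F_{k-1}\le2F_k+L\|s_k\|^2$. The claim follows from $\|g_k\|^2\le CLV_{k+1}$ and $V_0\le CL\mu^{-2}\max\{\|g_{-1}\|^2,\|g_0\|^2\}$. ∎

**Theorem 4.1 (Upper bounds).** Under Assumptions 2.1 and 2.2, the following hold.

(a) If $\Gamma<3$, then $\sqrt Q/8\le N_\psi(\mu,L)\le C\sqrt Q\log Q$.

(b) If $\Gamma<\infty$, $\sup_\kappa\sqrt\kappa\,(\psi(\kappa)-\psi_\infty)<\infty$ and $\mu\le1\le L$, then $N_\psi(\mu,L)\le C(\sqrt L/\mu)\log Q$.

*Proof.* For (a), choose $a>1/2$ with $a(\Gamma-1)<1$. Apply case 1 of Lemma 4.1 with $\alpha=a/\psi_\infty$ and $\nu=\sqrt{\mu L}$. The lower bound is (3).

For (b), take $a=1$, $\alpha=1/\psi_\infty$ and $\nu=\sqrt L$. Cocoercivity gives $\|y_k\|\le\sqrt{L\kappa_k}\,\|s_k\|$, so case 2 applies. ∎

## 5 Worst-Case Examples

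### 5.1 Cycles under a weak correction

The first example adapts the roots-of-unity cycles of [6] and reflects the half-step barrier of [7]. We need a version with a prescribed secant curvature.

**Lemma 5.1 (Cycle).** Let $a_*<1/2$, and let $\varepsilon>0$ be sufficiently small in terms of $a_*$. Suppose that $Q\ge\varepsilon^{-2}$ and $\alpha\psi(\varepsilon L)\le a_*$.

(a) If $hL<4$ and $\nu\le\varepsilon^2L$, then for every $\kappa\in[\varepsilon L,2\varepsilon L]$ there is a periodic solution of (1) in $\mathbb R^4$ with $\kappa_k\equiv\kappa$. Its gradient norm is a positive constant, and it satisfies (4) with $f_k=0$.

(b) For all $h,\nu$, we have $N\ge\varepsilon^2Q/8$.

*Proof.* Let $a=\alpha\psi(\kappa)\le a_*$. For $K\in[\kappa/4,4\kappa]$ we have $w^2=hK\le32\varepsilon$. The ratio of consecutive numbers $2\tan(\pi/n)$ tends to one. So each of $[\kappa/4,\kappa/2]$ and $[2\kappa,4\kappa]$ contains a $K$ for which $\omega=2\pi/n$ with $n$ an integer.

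For these two plain rotations, $|\sin\omega t|\le(1-\cos\omega t)/\tau$ for every integer $t$. By (7), the first expression in (8) is at least $(1-2a_*-O(\varepsilon))K(1-\cos\omega t)$. The second is $O(\varepsilon)K(1-\cos\omega t)$. Hence both rotations satisfy (4).

Their secant curvatures are $K(1+O(\varepsilon))$, one below $\kappa$ and one above. An orthogonal sum with suitable radii has curvature exactly $\kappa$, which proves (a).

If $N<\infty$, then $hL<4$ and no such cycle exists. So $\nu>\varepsilon^2L$, and (3) gives (b). ∎

### 5.2 Stalls under an alternating correction

This is the main construction. One block makes the secant curvature alternate. The other blocks use the resulting cancellation to carry large gradients while moving slowly. Their frequencies decrease geometrically, as in a Weierstrass series, and this provides slack in (4) at every time lag.

**Lemma 5.2 (Stall).** Fix $0<\kappa_-<\kappa_+$ with $\psi(\kappa_-)\ge3\psi(\kappa_+)$, and fix $\Delta_0>1$ and $B>0$. There is $\varepsilon>0$, depending only on $\kappa_\pm,\Delta_0,B$, with the following property. Put
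$$\Delta=\alpha\big(\psi(\kappa_-)-\psi(\kappa_+)\big),\quad J=\lceil\log_2Q\rceil,\quad S=\varepsilon^2\sqrt L/J,\quad T=\lfloor\varepsilon S/\mu\rfloor,$$
and suppose that
$$\Delta\ge\Delta_0,\qquad h\Delta L\le B,\qquad S\ge1/\varepsilon,\qquad\mu\le\varepsilon .$$

(a) If $\nu\le\varepsilon S$, some $F\in\mathcal F_{\mu,L}$ on $\mathbb R^{2J+2}$ has a trajectory with $y_0\ne0$ on which $\|g_k\|$ depends only on the parity of $k$ for $-1\le k<T$.

(b) For every $\nu$, we have $N\ge\varepsilon S/(8\mu)$.

*Proof.* Part (a) gives $N\ge T-1$ when $\nu\le\varepsilon S$, and (3) covers larger $\nu$. So it suffices to prove (a).

In this proof, $c$ and $C$ do not depend on $\varepsilon$. The hypotheses give $\sqrt L\ge J/\varepsilon^3$ and $T\le Q$. Prescribe $\alpha_k=\alpha\psi(\kappa_+)$ for even $k$ and $\alpha_k=\alpha\psi(\kappa_-)$ for odd $k$. This is (2) with $\bar\alpha\le\Delta$, so $A\le3\Delta$.

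*Step 1: the blocks.* Let $u=(u_+,u_-)$ range over the square $|u_\pm-\kappa_\pm|\le\kappa_-/2$. Put
$$\bar u=\frac{u_++u_-}2,\qquad w_0=\min\Big\{\sqrt{h\bar u},\ \frac{\varepsilon}{\Delta S}\Big\}\le\varepsilon^2 .$$
Take the orthogonal sum of the following blocks from Lemma 3.3, where $R=R'+iR''$.

| Block | $w$ | $v$ | $R'$ | $R''$ |
|---|---|---|---|---|
| $0$ | $w_0$ | $1$ | $(\bar u/w_0-w_0/h)/\Delta$ | $(u_+-u_-)/4$ |
| $n=1,\dots,J$ | $2^{-n}w_0$ | $\varepsilon/\sqrt J$ | $\varepsilon\sqrt{L/J}$ | $0$ |

The norm of $g_k$ depends only on the parity of $k$. Below, $\sum$ runs over the blocks. Every block has $R'\ge0$. For each one define
$$p=\Delta R'+\frac{vw}h,\qquad\vartheta=\frac{R'}p\in\Big[0,\frac1{\Delta_0}\Big],\qquad Z=P-p-i\vartheta R'',\qquad b=|R|+w|P| .$$
Since $vR'=S$ for $n\ge1$,
$$vwp=\bar u\quad(n=0),\qquad\quad \Delta Sw\le vwp\le C\varepsilon2^{-n}\quad(n\ge1).\tag{11}$$
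By (5), $|P-p|\le2\Delta wp+\Delta|R''|+\nu v$. With (11), this gives
$$\sum v|Z|\le C(\Delta+\nu)\le C\varepsilon\Delta S.\tag{12}$$
Every block has $p\ge c\Delta S$ and $\Delta w\le1$, so the same estimate gives $|P|\le Cp$. Also $p/r=vwp/v^2\le CJ/\varepsilon\le C\varepsilon L$. Hence
$$|P|^2\le C\varepsilon L\,rp.\tag{13}$$

In block $0$, either $w_0=\sqrt{h\bar u}$ and $R'=0$, or $R'\le\bar uS/\varepsilon$. Either way $b\le C\varepsilon\sqrt L$. In block $n\ge1$, (11) gives $w|P|\le C2^{-n}\sqrt J$. Finally $|1+z-\gamma|\ge\cos\omega\ge1/2$, so $|Y|\le4h\Delta b\le Cb/L$. Altogether,
$$\sum b^2\le C\varepsilon^2L,\qquad \sum b|Y|\le C\varepsilon^2,\qquad\sum|Y|^2\le C\varepsilon^2.\tag{14}$$

*Step 2: the gate takes the prescribed values.* By (6), (11), (12) and (14), $\|s_k\|^2=1+O(\varepsilon)$ and
$$\langle s_k,y_k\rangle=\sum\frac{vw(p+\operatorname{Re}Z)+2\sigma_kvR''+O(b|Y|)}{1+\tau^2}=\bar u+\sigma_k\frac{u_+-u_-}2+O(\varepsilon).$$
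Both quantities depend only on $u$ and the parity of $k$. The pair $\Phi(u)=(\kappa_{\rm even},\kappa_{\rm odd})$ is thus continuous in $u$ and equals $u+O(\varepsilon)$.

For small $\varepsilon$, the map $u\mapsto u-\Phi(u)+(\kappa_+,\kappa_-)$ sends the square into itself. Brouwer's theorem gives a $u$ with $\Phi(u)=(\kappa_+,\kappa_-)$. Fix this $u$. Then $\alpha_k=\alpha\psi(\kappa_k)$ and $y_k\ne0$ for all $k$.

*Step 3: interpolation.* Give each block the values $f_k=r\omega k\operatorname{Im}Z+\sigma_k\langle P,Y\rangle$. Let $t=k-j$ with $1\le|t|\le T$. Note that
$$P+\sigma_jR=(1+\sigma_j\vartheta)(p+i\sigma_jR'')+Z .$$
The contribution of one block to $D_{kj}$ is therefore
$$\begin{aligned}&(1+\sigma_j\vartheta)\,r\big[p(1-\cos\omega t)-\sigma_jR''\sin\omega t\big]\\&\quad+r\langle Z,1+i\omega t-z^t\rangle+\sigma_k\langle P,Y(1-z^t)\rangle+\langle R,Y(1-\sigma_j\sigma_kz^t)\rangle .\end{aligned}\tag{15}$$
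Put
$$U=\sum rp(1-\cos\omega t),\qquad H=\min\{t^2,\Delta S|t|\}\ge|t|.$$

First we show that $U\ge cH$. A block with $w|t|\le1$ contributes at least $vwp\,t^2/12$ to $U$. If $w_0|t|\le1$, block $0$ gives $U\ge ct^2$. Otherwise, since $|t|\le2^J$, some block $n\ge1$ has $1/2<w|t|\le1$. By (11), it gives $U\ge\Delta S|t|/24$.

Next, the first line of (15) sums to at least $cU-C\varepsilon H$. Indeed $1+\sigma_j\vartheta\ge1-1/\Delta_0>0$, and only block $0$ has a sine term. If $w_0|t|\le1$, then $|\sin\omega t|\le(1-\cos\omega t)/\tau$ in that block, and
$$\frac{|R''|}{\tau p}=\frac{|u_+-u_-|}{u_++u_-}\le1-c .$$
If $w_0|t|>1$, then $H\ge|t|/\varepsilon$, and the sine term has size at most $C|t|\le C\varepsilon H$.

For the second line of (15), use $|1+ix-e^{ix}|\le2|x|\min\{1,|x|\}$. By (12) and (14), its sum has absolute value at most
$$2|t|\min\{1,w_0|t|\}\sum v|Z|+2|t|\sum b|Y|\le C\varepsilon H .$$
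Hence $D_{kj}\ge cU$ for small $\varepsilon$.

On the other side of (4), estimates (13) and (14) give
$$\frac1L\|g_k-g_j\|^2\le\frac1L\sum\big[4|P|^2(1-\cos\omega t)+8|R|^2\big]\le C\varepsilon U .$$
Since $\mu\le\varepsilon$ and $\mu|t|\le\varepsilon S$, we also have $\mu\|\theta_k-\theta_j\|^2\le2\mu t^2\le2\varepsilon H$. So (4) holds for small $\varepsilon$, and Lemma 3.2 supplies $F$. ∎

### 5.3 Gates with dynamic range above three

**Theorem 5.1 (Loss of acceleration).** Under Assumptions 2.1 and 2.2, the following hold.

(a) If $3<\Gamma<\infty$, $\mu\le c$ and $L\ge C\log^2Q$, then
$$N_\psi(\mu,L)\ge\frac{c\sqrt L}{\mu\log Q}.$$

(b) If $\Gamma=\infty$, $\mu\le c$ and $L=\log^3(1/\mu)$, then $N_\psi(\mu,L)\ge c\mu^{-2/3}$.

In particular, every gate with $\Gamma>3$ has $N_\psi\ge Q^{2/3-o(1)}$ along $L=\log^3(1/\mu)$ as $\mu\to0$.

*Proof.* Choose $0<\kappa_-<\kappa_+$ with $\psi(\kappa_-)>3\psi(\kappa_+)$. Then choose $a_*<1/2$ such that
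$$\Delta_0:=a_*\Big(\frac{\psi(\kappa_-)}{\psi(\kappa_+)}-1\Big)>1 .$$
Consider a tuning with $N<\infty$. In both parts $L$ and $Q$ are large. If $\alpha\psi(\kappa_+)\le a_*$, monotonicity of $\psi$ and Lemma 5.1 give $N\ge cQ$, which suffices. So assume that $\alpha\psi(\kappa_+)>a_*$. Then $\Delta\ge\Delta_0$ in Lemma 5.2.

(a) Lemma 3.1 gives $h\Delta L\le\Gamma h\alpha\psi(L)L<2\Gamma$. Apply Lemma 5.2 with $B=2\Gamma$.

(b) Let $\mu\to0$ and put $L'=\log^{5/2}(1/\mu)$. If $h\Delta L'\le1$, apply Lemma 5.2 to $\mathcal F_{\mu,L'}\subset\mathcal F_{\mu,L}$. It gives $N\ge1/(8\mu)$.

Now let $h\Delta L'>1$, and suppose that $N\le\varepsilon\mu^{-2/3}$ for a small constant $\varepsilon$. Lemma 3.1 gives
$$\nu\le8\varepsilon\mu^{1/3},\qquad 1/h\le16\varepsilon^2\mu^{-1/3},\qquad hL<4,\qquad h\alpha\psi(1)<2 .$$
Put $\kappa=\psi(1)/(4\psi(0))$, $a=\alpha\psi(\kappa)$ and $\Lambda=1/(h(1+a))$. Then $c/L'\le ha<1/(2\kappa)$. Consequently, uniformly over these tunings,
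$$a\to\infty,\qquad a\le C\varepsilon^2\mu^{-1/3},\qquad a\gamma\to0,\qquad\kappa\le\Lambda=o(L).$$
We build two components with the constant coefficient $a$ and with $f_k=0$.

The first runs cyclically through an orthonormal basis $\theta_k$ of $\mathbb R^{N+4}$. With $\chi=a/(1+a)$, substitution shows that (1) is solved by
$$g_k=-\Lambda\Big[s_{k+1}+(\gamma-1+\chi)\sum_{m\ge0}\chi^ms_{k-m}\Big].$$
The series equals $\theta_k-(1-\chi)\sum_{m\ge0}\chi^m\theta_{k-1-m}$, so its norm is at most $2$. Hence $g_k=\Lambda(\theta_k-\theta_{k+1}+o(1))$. For distinct $j,k\in[-1,N]$, the left side of (4) is at least $(1-o(1))\Lambda$, and the right side is $o(\Lambda)$. Also $\|s_k\|^2=2$ and $\langle s_k,y_k\rangle=(3+o(1))\Lambda$. By symmetry, this inner product and $\|g_k\|$ do not depend on $k$.

The second component is the plain rotation with $K=\mu^{2/3}$, scaled to radius $r$. By (7), $\operatorname{Re}P=(1+o(1))K$ and $|\operatorname{Im}P|\le C\varepsilon w\sqrt K$. Its curvature is below $\kappa/2$, while that of the first component exceeds $\kappa$. So some $r$ with $r^2w^2\le C\Lambda$ makes the total secant curvature equal to $\kappa$. We have
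$$|(\sin\omega t)\operatorname{Im}P|\le\tfrac K2(1-\cos\omega t)+(\operatorname{Im}P)^2/K,\qquad |P|^2/L+\mu=o(K).$$
By (8), this component violates (4) by at most $r^2(\operatorname{Im}P)^2/K\le C\varepsilon^2\Lambda$.

For small $\varepsilon$, the sum of the two components satisfies (4) on $[-1,N]$. It is a trajectory with constant positive gradient norm up to time $N$. This contradicts the definition of $N$. ∎

### 5.4 The tanh gate from rest

**Theorem 5.2 (No acceleration for the gate of [1]).** Let $\psi=1-\tanh$, $Q\ge C$ and $L\ge C\log Q$. For every tuning, there are $F\in\mathcal F_{\mu,L}$ in dimension at most five and a start from rest with
$$\limsup_{k\to\infty}\|g_k\|^{1/k}\ge1-C/Q .$$
Moreover, $cQ\le N_\psi(\mu,L)\le CQ$.

*Proof.* Take $\varepsilon\le1/12$ from Lemma 5.1 with $a_*=1/4$. Let $Q\ge\varepsilon^{-2}$ and $L\ge2\varepsilon^{-1}\log Q$.

*Reduction to a cycle.* On $\frac\lambda2\theta^2$, a nonzero start from rest excites both characteristic roots, because $1$ is not a root. It therefore has rate $\varrho(\lambda)$. So we may assume that $\varrho<1-2\varepsilon^{-2}/Q$ on $[\mu,L]$. Lemma 3.1 then gives $hL<4$, $\nu<\varepsilon^2L$ and $h\mu>16/Q^2$.

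Suppose that $\alpha\psi(\varepsilon L)>1/4$. Since $e^{-2\kappa}\le\psi(\kappa)\le2e^{-2\kappa}$, we get $\alpha\psi(\lambda)>e^{\varepsilon L}/8$ at $\lambda=\varepsilon L/2\in[\mu,L]$. Lemma 3.1 gives $h\mu\le h\lambda<16e^{-\varepsilon L}\le16/Q^2$, a contradiction. Hence Lemma 5.1(a) applies.

*Choice of the cycle.* Let $u_k(\kappa)$ be the trajectory on $\frac\kappa2u^2$ with $u_{-1}=u_0=1$. It is real-analytic in $\kappa\in\mathbb R$. At $\kappa=0$, the derivatives of its steps satisfy $s'_{k+1}=(1-\gamma)s'_k-h$ with $s_0'=0$. So $u_k$ is nonconstant for every $k\ge1$, and it equals $1$ for at most countably many $\kappa$.

Choose $\kappa\in[\varepsilon L,2\varepsilon L]$ with $u_k\ne1$ for all $k\ge1$. Since $u_k\to0$, we have $\inf_{k\ge1}|u_k-1|>0$. Take the cycle with this $\kappa$, and let $a=\alpha\psi(\kappa)$.

*Entering the cycle from rest.* Keep the cycle for $k\ge1$, and redefine $g_0$, $\theta_0$ and $\theta_{-1}$ by
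$$s_2=-h(1-\gamma-a)g_0-h(1+a)g_1,\qquad\theta_{-1}=\theta_0=\theta_1+hg_0 .$$
This is possible since $\gamma+a<1$. With $g_{-1}=g_0$, the new sequence solves (1) from rest with coefficient $a$. Its secant curvature is $\kappa$ for $k\ge2$. At $k=1$ there is a defect $d=\langle s_1,y_1-\kappa s_1\rangle$.

Add a fifth coordinate $\xi_k$. For a large $M$, start it at
$$\xi_{-1}=\xi_0=M+\frac d{h\kappa^2M},$$
with gradient $\kappa M$. Give it gradient $\kappa\xi_k$ for $k\ge1$, and let it follow (1) with coefficient $a$. Its defect at $k=1$ is $-d$. The total secant curvature is thus $\kappa$ for all $k\ge1$.

Since $\varrho(\kappa)<1$, we have $\xi_k=Mu_k+O(1/M)$ uniformly in $k$. Set $f_k=\kappa\xi_k^2/2$, and note that $\kappa^2/L+\mu\le\kappa/4$. For $j,k\ge1$, both the cycle and the new coordinate satisfy (4). If exactly one index is $0$, the new coordinate gives a surplus of order $M^2$, and all other terms are bounded independently of $M$. So (4) holds for large $M$. Lemma 3.2 gives a trajectory from rest whose gradient stays bounded away from zero.

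*Halving time.* Repeated halving gives $\limsup\|g_k\|^{1/k}\le2^{-1/(N+1)}$, so $N\ge cQ$. The tuning $\alpha=0$, $h=1/L$, $\nu=L$ is gradient descent, for which $\|g_{k+1}\|^2\le(1-1/Q)\|g_k\|^2$. ∎

### 5.5 Curvature-aware Adam and a comparison of gates

The recursion analyzed in [1] uses $\theta_{k+1}=\theta_k-\eta m_k/(\sqrt{v_k}+\delta)$. Here $v_k$ is the $\beta_2$-weighted average of the squared corrected gradients. We initialize it with $v_{-1}=0$ and $m_{-1}=-\delta s_0/\eta$. From rest, this is the initialization of [1].

**Corollary 5.1 (Transfer to Adam).** Run this recursion with exact gradients and any constants $\eta,\delta>0$, $\beta_1,\beta_2\in[0,1)$ and $\alpha\ge0$. Its halving time obeys the lower bounds of Theorems 5.1 and 5.2, under their hypotheses. In the setting of Theorem 5.2, no estimate $\|g_k\|\le B\rho^k\|g_0\|$ with $\rho<1-C/Q$ and $B<\infty$ holds uniformly over $\mathcal F_{\mu,L}$ and all starts from rest.

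*Proof.* For $t>0$, replace $F$ by $t^2F(\cdot/t)\in\mathcal F_{\mu,L}$ and multiply the initial pair by $t$. The iterates divided by $t$ follow the same recursion on $F$, with denominator $t\sqrt{v_k}+\delta$.

The correction $\psi(\kappa_k)y_k$ is continuous in $(\theta_{k-1},\theta_k)$. This includes the case $s_k=0$, because $\psi$ is bounded. As $t\to0$, each rescaled iterate therefore converges to that of (1) with learning rate $\eta/\delta$. Both kinds of guarantee are scale invariant and pass to the limit. ∎

To compare gates, add a floor to the one in [1], so that $\psi(\kappa)=\phi+1-\tanh\kappa$. For $\mu\le c$ and $L\ge C\log^2Q$, our theorems give three regimes. The symbol $\widetilde\Theta$ hides powers of $\log Q$.

| Floor | Dynamic range | $N_\psi(\mu,L)$ |
|---|---|---|
| $\phi>1/2$ | $\Gamma<3$ | $\widetilde\Theta(\sqrt{L/\mu})$ |
| $0<\phi<1/2$ | $3<\Gamma<\infty$ | $\widetilde\Theta(\sqrt L/\mu)$ |
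| $\phi=0$ | $\Gamma=\infty$ | $\Theta(L/\mu)$ |

## 6 Conclusion

With exact gradients and tuned constant hyperparameters, a fixed secant gate admits an accelerated guarantee for all $(\mu,L)$ and all initial pairs if its dynamic range is below three. It admits none if the range is above three. Adding a floor greater than $1/2$ to the gate of [1] restores acceleration for the momentum recursion. These are worst-case statements, and they do not conflict with the experiments in [1].

The case $\Gamma=3$ and the logarithmic gaps remain open. Theorem 5.1 uses nonzero initial momentum, and the upper bounds are proved only without Adam's preconditioner. Learning-rate schedules and the exponential smoothing of gradient differences used in [1, Algorithm 1] are not covered.
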